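\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\bI{{\bf I}}
\def\bJ{{\bf J}}

\title{\small\bf OSCILLATION OF SOLUTIONS TO A GREEDY MAXIMIZATION PROBLEM WITH PIECEWISE LINEAR DATA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kruk's greedy maximizer $F(t)$, which arises in fluid models of resource sharing networks, need not be monotone in time. We ask how many times it can change direction. For linear data, $I$ routes and $J$ resources, where $I\geq J\geq 3$, we show that the largest possible number of monotonicity intervals of a coordinate of $F$ lies between $(cI/J)^{J-2}$ and $(CI/J)^{J-2}$, with absolute constants $c,C>0$. For the number of linear pieces of $F$, the same holds with the exponent $J-1$. The upper bounds extend to piecewise linear data, with $I$ replaced by the number of knots. For fixed $J$, both orders of growth are attained by networks whose routes are subpaths of one path. We also prove that, for general networks with rational linear data, deciding whether $F$ is nondecreasing is coNP-complete.
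\end{abstract}

\section{Introduction}

In a resource sharing network, a transmission occupies all the resources on its route at once. Kruk \cite{K17,K21} proposed locally edge minimal fluid models as macroscopic counterparts of such networks under the Earliest Deadline First discipline. Their construction rests on a mapping $F:[0,\infty)\to\R^I$, whose value $F(t)$ is obtained by maximizing the successive minima of a vector when every resource has $t$ units of capacity. The coordinate $F_i(t)$ is meant to be the deadline up to which route $i$ has been served by time $t$. Since service cannot be undone, this interpretation requires $F$ to be nondecreasing. It was shown in \cite{K19} that for piecewise linear data this is true near $t=0$, but that later a coordinate which has been rising may start to fall.

In this paper we ask how often this can happen. We determine the worst case, up to a constant factor in the base of the exponential, for networks with at least as many routes as resources. Roughly speaking, each resource beyond the second multiplies the possible number of oscillations by the ratio of the number of routes to the number of resources. We also show that it is computationally hard to tell whether there is any oscillation at all. The precise results are listed in Section \ref{ss.over}.

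For fixed $t$, the vector $F(t)$ describes a utility max-min fair allocation \cite{CZ,RL}, and our Section \ref{ss.bott} is a version of the classical theory of bottlenecks \cite{BG}. Max-min fair rates are known to be exponentially sensitive to perturbations \cite{AMO}, and their derivatives can be computed from the bottleneck structure \cite{RG}. General parametric linear and network programs may have exponentially many breakpoints \cite{Ca,Mu}. Our problem is much more rigid than these programs, since its routes are fixed and all its capacities are equal. We are not aware of earlier bounds on the number of oscillations or breakpoints of $F$, apart from the example in \cite[Section 5.4]{K19}.

Two ideas are borrowed from other fields. The upper bounds adapt Fredman's count of the possible answers to the set maxima problem, reported in \cite{GYY}. The lower bounds and the hardness proof use compositions of zigzag functions, a standard device in the theory of deep neural networks \cite{MPCB,Te}. The new element in the lower bounds is that a composition can be carried out at the cost of a single resource.

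\subsection{Notation}

We write $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$ and $a^+=a\vee 0$. Piecewise linear functions are continuous and have finitely many pieces. For a piecewise linear $F:[0,\infty)\to\R^I$, let $P(F)$ be the least number of intervals into which $[0,\infty)$ can be divided so that $F$ is affine on each of them. The number of {\em laps} of $F_i$ is the least number of intervals in a division such that $F_i$ is monotone on each of them. We denote by $L(F)$ the largest number of laps of a coordinate of $F$. Clearly, $L(F)\leq P(F)$.

\section{The mapping $F$}

\subsection{Networks and data}

A {\em network} consists of a set $\bI$ of $I$ routes, a set $\bJ$ of $J$ resources and nonempty sets $G_j\subseteq\bI$, $j\in\bJ$, which cover $\bI$. Route $i$ uses the resources in $R_i=\{j:i\in G_j\}$. We allow repetitions among the $G_j$, since they will not affect $F$. The {\em local traffic condition} holds if for every $j$ there is a route with $R_i=\{j\}$; it implies $I\geq J$. In a {\em path network}, the resources can be ordered so that every $R_i$ is an interval.

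Each route has a function $h_i:\R\to[0,\infty)$ which vanishes on $(-\infty,x_i^*]$, where $x_i^*\leq 0$, and is strictly increasing on $[x_i^*,\infty)$. Throughout the paper, $h_i$ is piecewise linear. Let $\Xi_i$ be the set of its {\em knots}, i.e., the points at which its slope changes, and let $K=\sum_i|\Xi_i|$. The data are {\em linear} if
\[
h_i(x)=\rho^i(x-x_i^*)^+,\qquad \rho^i>0,\quad i\in\bI.
\]
We always have $K\geq I$, with equality for linear data.

For $S\subseteq\bI$, put $H_S=\sum_{i\in S}h_i$. If $S\neq\emptyset$, then
$H_S^{-1}(r)=\max\{x:H_S(x)\leq r\}$, $r\geq0$,
is piecewise linear and strictly increasing. Moreover, $H_S(H_S^{-1}(r))=r$ and $H_S^{-1}(0)=\min_{i\in S}x_i^*$.

\subsection{The greedy maximizer}

The partial ordering of \cite{K19} is defined recursively. We have $a\eqslantless b$ if $a=b$ or $\min a<\min b$. If the minima are equal, then $a\eqslantless b$ also holds when $b$ attains its minimum on a proper subset of the coordinates on which $a$ does, or when these two sets coincide and the relation holds after they are deleted.

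For $a\neq b$ and $D=\{i:a_i\neq b_i\}$, we have
\begin{equation}\label{e.order}
\min_{i\in D}a_i<\min_{i\in D}b_i\quad\Longrightarrow\quad a\eqslantless b.
\end{equation}
Indeed, the recursion first deletes the entries smaller than $\mu=\min_{D}a_i$, which are common to both vectors. After that, the coordinates at which $b$ equals $\mu$ form a proper, possibly empty, subset of those at which $a$ does.

\begin{definition}[\cite{K19}]
For $t\geq0$, $F(t)$ is the greatest element, with respect to $\eqslantless$, of
\[
A_t=\Big\{a\in\R^I:\ a_i\leq t,\ i\in\bI,\quad \sum_{i\in G_j}h_i(a_i)\leq t,\ j\in\bJ\Big\}.
\]
\end{definition}

We define $\hat F(t)$ in the same way, but without the constraints $a_i\leq t$. The existence of both vectors follows from Section \ref{ss.bott}.

\subsection{Overview of the main results}\label{ss.over}

Let $L^*(I,J)$ and $P^*(I,J)$ be the largest values of $L(F)$ and $P(F)$ for linear data, at most $I$ routes and at most $J$ resources. Our main result, Corollary \ref{c.main}, is that for $I\geq J\geq3$,
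\begin{align}
\Big(\frac{I}{6J}\Big)^{J-2}&\leq L^*(I,J)\leq J^6e^J\Big(\frac{3I}{J}\Big)^{J-2},\label{e.mainL}\\
\Big(\frac{I}{6J}\Big)^{J-1}&\leq P^*(I,J)\leq J^4e^J\Big(\frac{3I}{J}\Big)^{J-1}.\label{e.mainP}
\end{align}
For fixed $J$, the exact orders are therefore $I^{J-2}$ and $I^{J-1}$. For $I=J=n$, both quantities are $2^{\Theta(n)}$, although there are $n!$ conceivable orders in which the resources may become saturated.

Section \ref{s.patt} relates the linear pieces of $F$ to combinatorial patterns. In Section \ref{s.upper} we count these patterns and obtain the upper bounds, for all piecewise linear data. In Section \ref{s.lower} we realize compositions of piecewise linear functions as coordinates of $F$. This gives the lower bounds, and shows that for fixed $J$ path networks already attain the orders $I^{J-2}$ and $I^{J-1}$. Section \ref{s.hard} contains the coNP-completeness theorem. When $J$ is much larger than $I$, our bounds do not match: the worst case for linear data lies between $2^{\Omega(I)}$ and $2^{O(I\log I)}$.

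\section{Bottlenecks and patterns}\label{s.patt}

\subsection{Construction}\label{ss.bott}

Let $z\in\R^I$ and let $\beta(i)\in R_i$ for $i\in\bI$. We call $(z,\beta)$ a {\em bottleneck pair at time $t$} if
\begin{align}
&\sum_{i\in G_j}h_i(z_i)\leq t,\quad j\in\bJ,\qquad\mbox{with equality for } j\in\beta(\bI),\label{e.B1}\\
&z_l\leq z_i,\qquad i\in\bI,\quad l\in G_{\beta(i)}.\label{e.B2}
\end{align}

\begin{lemma}\label{l.bott}
If $(z,\beta)$ is a bottleneck pair at time $t$, then $\hat F_i(t)=z_i\vee x_i^*$ and $F_i(t)=\hat F_i(t)\wedge t$ for all $i$.
\end{lemma}

\begin{proof}
Take $\tau=t$ for $F$ and $\tau=\infty$ for $\hat F$. The vector $b$ with $b_i=(z_i\vee x_i^*)\wedge\tau$ is admissible. Let $a\neq b$ be admissible, and let $i$ minimize $b_i$ over the set $D$ in \eqref{e.order}. It suffices to find $l\in D$ with $a_l<b_i$. If $a_i<b_i$, take $l=i$. Otherwise $b_i<a_i\leq\tau$, so $b_i=z_i\vee x_i^*$ and $h_i(a_i)>h_i(z_i)$. The equality in \eqref{e.B1} for $\beta(i)$ gives $l\in G_{\beta(i)}$ with $a_l<z_l$. By \eqref{e.B2}, $z_l\leq z_i\leq b_i<\tau$. Hence $a_l<z_l\leq b_l\wedge b_i$, as required.
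\end{proof}

A bottleneck pair is produced by the following variant of the algorithm in \cite[Section 3.1]{K19}, which saturates one resource at a time. Number the resources and put $U_0=\emptyset$. In step $p$, for each $j$ with $G_j\not\subseteq U_{p-1}$, compute
\begin{equation}\label{e.alg}
H^{-1}_{G_j\setminus U_{p-1}}\Big(t-\sum_{i\in G_j\cap U_{p-1}}h_i(z_i)\Big).
\end{equation}
Let $f^{(p)}$ be the least of these numbers and let $j_p$ be the smallest index attaining it. Put $B_p=G_{j_p}\setminus U_{p-1}$ and $U_p=U_{p-1}\cup B_p$. For $i\in B_p$, put $z_i=f^{(p)}$ and $\beta(i)=j_p$. Stop at the step $m\leq I\wedge J$ for which $U_m=\bI$.

By induction, after step $p$ all the capacity constraints hold if the routes outside $U_p$ are given the value $f^{(p)}$. Thus the numbers \eqref{e.alg} in the next step are well defined and at least $f^{(p)}$. It follows that $(z,\beta)$ is a bottleneck pair. We append the unused resources to the list $j_1,\dots,j_m$, obtaining an ordering $j_1,\dots,j_J$ of $\bJ$. Then $\beta(i)$ is the first element of $R_i$ in this ordering.

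\subsection{Example}

\begin{example}\label{ex.one}
Let $G_1=\{1,2\}$, $G_2=\{3,4,5,6,7\}$, $G_3=\{1,3,5,7,8\}$ and
\begin{gather*}
h_1(x)=h_2(x)=(x+50)^+,\quad h_3(x)=(x+16)^+,\quad h_4(x)=2(x+16)^+,\\
h_5(x)=3(x+8)^+,\quad h_6(x)=6(x+4)^+,\quad h_7(x)=12(x+2)^+,\quad h_8(x)=x^+.
\end{gather*}
For $0\leq t\leq96$, saturating the resources in the order $1,2,3$ gives a bottleneck pair. Route $1$ takes $t/2$ units of the third resource. At the times $t=0,24,48,72,96$, the common value of $z_i$ on $G_2$ is $-16,-8,-4,-2,-1$, and routes $3,5,7$ together take $0,8,24,32,48$ units. Hence $F_8$ interpolates linearly between the values $0,4,0,4,0$.
\end{example}

In this example the second resource creates a zigzag with a drift, and the first one removes the drift. Section \ref{s.lower} shows how to iterate this mechanism.

\subsection{Patterns}

The {\em pattern} at time $t$ is the pair $(\beta,Z)$, where $(z,\beta)$ is the output of the algorithm and
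\[
Z=\{(i,\xi):\ i\in\bI,\ \xi\in\Xi_i,\ \xi\leq z_i\}.
\]
Let $N$ be the number of patterns which occur for $t\geq0$.

\begin{lemma}\label{l.patt}
The mappings $\hat F$ and $F$ are piecewise linear. The half-line can be divided into at most $N$ intervals on each of which all the functions $\hat F_i$ and $h_i(\hat F_i)$ are affine. Moreover, $P(F)\leq((I\wedge J)+1)N$.
\end{lemma}

\begin{proof}
Fix a pattern, together with the resources $j_p$ and the blocks $B_p$ from one time at which it occurs. The knots of $h_i$ cut $\R$ into intervals which are open on the right, and $Z$ specifies the one containing $z_i$. Let $X_i$ be its closure, and let $\alpha_i$ be the affine function equal to $h_i$ on $X_i$. Consider the system
\begin{equation}\label{e.sys}
z_i=f^{(p)}\ \ (i\in B_p),\qquad \sum_{i\in G_{j_p}}\alpha_i(z_i)=t,\qquad p=1,\dots,m.
\end{equation}
It is triangular in the unknowns $f^{(p)}$. Its diagonal entries are positive, because the algorithm gives $f^{(p)}\geq\min_{i\in B_p}x_i^*$. Hence it has a unique solution $z(t)$, which is affine in $t$.

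Let $T$ be the set of $t\geq0$ for which $z_i(t)\in X_i$ for all $i$ and $(z(t),\beta)$ satisfies \eqref{e.B1}--\eqref{e.B2}, with $\alpha_i$ in place of $h_i$. These conditions are linear, so $T$ is a closed interval. It contains every time at which the pattern occurs. By Lemma \ref{l.bott}, on $T$ we have either $\hat F_i\equiv z_i$ or $\hat F_i\equiv x_i^*$, and in both cases $h_i(\hat F_i)=\alpha_i(z_i)$.

The $N$ closed intervals obtained in this way cover $[0,\infty)$, which proves the first two claims. Taking the minimum with $t$ adds at most one breakpoint in $T$ for each of the $m$ blocks.
\end{proof}

\section{Upper bounds}\label{s.upper}

A pattern is determined by the order of the resources and the positions of the $f^{(p)}$ among the knots. This gives $N\leq J!\,(K+1)^J$, which is superexponential in $J$. The following theorem removes this loss.

\begin{theorem}\label{t.upper}
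For $J\geq3$ and piecewise linear data with $K$ knots,
\begin{equation}\label{e.upper}
P(F)\leq2J^3K\binom{2K+J-2}{J-2},\qquad L(F)\leq2J^5K\binom{2K+J-3}{J-3}.
\end{equation}
\end{theorem}

\subsection{Counting patterns}

We shall encode most of a pattern by a single lattice point. The tool is the following form of the principle behind Fredman's bound \cite{GYY}.

\begin{lemma}\label{l.grad}
Let $\mathcal A_1,\dots,\mathcal A_n$ be finite families of affine functions on $\R^d$. Suppose that each $\mathcal A_s$ has a unique smallest member $\ell_s$ at a point $y$, and a unique smallest member $\ell_s'$ at a point $y'$. If $\sum_s\nabla\ell_s=\sum_s\nabla\ell_s'$, then $\ell_s=\ell_s'$ for all $s$.
\end{lemma}

\begin{proof}
The function $\sum_s(\ell_s-\ell_s')$ is constant. If $\ell_s\neq\ell_s'$ for some $s$, it is negative at $y$ and positive at $y'$.
\end{proof}

\begin{lemma}\label{l.count}
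If $J\geq2$, then $N\leq J^2K\binom{2K+J-2}{J-2}$.
\end{lemma}

\begin{proof}
Fix resources $a\neq b$, consider only the times at which $j_1=a$ and $j_2=b$, and let $V=G_a\cup G_b$. On $V$, the map $\beta$ is then fixed. We have
\[
z_i=f^{(1)}=H_{G_a}^{-1}(t)\ \mbox{ on } G_a,\qquad
z_i=H^{-1}_{G_b\setminus G_a}\big(H_{G_a\setminus G_b}(f^{(1)})\big)\ \mbox{ on } G_b\setminus G_a .
\]
These expressions are nondecreasing in $t$. Thus the part of $Z$ which concerns $V$ runs through a chain of nonempty sets, and it takes at most $K$ values.

The routes outside $V$ use only resources in $\bJ'=\bJ\setminus\{a,b\}$. For each $i\notin V$, consider the following families of affine functions of $y\in\R^{\bJ'}$:
\[
\{y_j:j\in R_i\},\qquad\qquad \{y_j:j\in R_i\}\cup\{\xi\},\quad \xi\in\Xi_i .
\]
There are at most $I+K\leq2K$ families. To a time $t$ assign the point $y$ with $y_{j_p}=f^{(p\wedge m)}+p\epsilon$, $p=3,\dots,J$, where $\epsilon>0$ is small. At this point every family has a unique smallest member. In the first family of route $i$, it is $y_{\beta(i)}$. In the family indexed by $\xi$, it is the constant $\xi$ if $(i,\xi)\in Z$, and $y_{\beta(i)}$ otherwise.

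These smallest members determine the rest of the pattern. By Lemma \ref{l.grad}, so does the sum of their gradients. This sum is a vector of $J-2$ nonnegative integers with total at most $2K$, and there are $\binom{2K+J-2}{J-2}$ such vectors.
\end{proof}

\subsection{Pieces and laps}

\begin{proof}[Proof of Theorem \ref{t.upper}]
The bound on $P(F)$ follows from Lemmas \ref{l.patt} and \ref{l.count}. To bound $L(F)$, we use the fact that the last resource in the ordering only applies an increasing function to the capacity left by the others.

For $c\in\bJ$, let $E_c=\{i:R_i=\{c\}\}$. Delete the resource $c$ and the routes in $E_c$, and let $\hat F^c$ be the mapping $\hat F$ of the remaining network. Define
\[
\gamma_i^c(t)=
\begin{cases}
\hat F_i^c(t), & i\notin E_c,\\
H_{E_c}^{-1}\Big(t-\sum_{l\in G_c\setminus E_c}h_l(\hat F^c_l(t))\Big), & i\in E_c,
\end{cases}
\]
where $H^{-1}_{E_c}$ is continued to negative arguments with slope $1$.

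If $c=j_J$ at time $t$, then $\beta(i)=c$ exactly for $i\in E_c$. Hence the restriction of $(z,\beta)$ to $\bI\setminus E_c$ is a bottleneck pair for the smaller network. By Lemma \ref{l.bott} and \eqref{e.alg}, $F_i(t)=(\gamma_i^c(t)\vee x_i^*)\wedge t$ for all $i$. Consequently, at every time $F_i$ agrees with one of the $J+2$ piecewise linear functions
\begin{equation}\label{e.list}
\gamma_i^c\ \ (c\in\bJ),\qquad x_i^*,\qquad t.
\end{equation}

Apply Lemmas \ref{l.patt} and \ref{l.count} to the $J$ smaller networks, and take the common refinement of the resulting divisions. It has at most $J^3K\binom{2K+J-3}{J-3}$ intervals. On each of them, every function in \eqref{e.list} is of one of three kinds: strictly increasing, strictly decreasing or constant. Two functions of different kinds agree at one point at most. Removing these points leaves at most $1+\binom{J+2}{2}\leq2J^2$ subintervals.

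In such a subinterval, the sets on which $F_i$ agrees with a function of a given kind are relatively closed and disjoint. By connectedness, one of them is the whole subinterval. All the slopes of $F_i$ there have the same sign, so $F_i$ is monotone there. This proves the second inequality in \eqref{e.upper}.
\end{proof}

\subsection{Networks with many resources}

A network may have $2^I-1$ distinct sets $G_j$. Applying Lemma \ref{l.grad} in the space of routes gives a bound which does not involve $J$.

\begin{theorem}\label{t.many}
For piecewise linear data with $K$ knots, $P(F)\leq(I+1)2^KI^{2I}$.
\end{theorem}

\begin{proof}
There are at most $2^K$ sets $Z$ and at most $I^I$ sequences of blocks $B_1,\dots,B_m$. Fix the blocks, let $\mathcal C_p=\{j:G_j\setminus U_{p-1}=B_p\}$ and put $y_i=h_i(z_i)$. By \eqref{e.alg}, $j_p$ is the smallest index maximizing $\sum_{i\in G_j}y_i$ over $j\in\mathcal C_p$. For all small $\epsilon>0$, it is therefore the unique minimizer of $\epsilon j-\sum_{i\in G_j}y_i$ over $\mathcal C_p$.

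Comparing two times by Lemma \ref{l.grad}, with a common $\epsilon$, we see that $j_1,\dots,j_m$ are determined by the sum of the indicator vectors of $G_{j_1},\dots,G_{j_m}$. This sum belongs to $\{1,\dots,I\}^I$. Hence $N\leq2^KI^{2I}$, and Lemma \ref{l.patt} applies.
\end{proof}

\section{Lower bounds}\label{s.lower}

From now on, all the data are linear.

\subsection{Dividing a resource}

A {\em share function} is a piecewise linear $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$ and all slopes in $(0,1)$. The next lemma says that when a block of routes divides $r$ units of capacity, a chosen subset can be made to receive $\phi(r)$.

\begin{lemma}\label{l.share}
Let $\Phi$ be a finite set of share functions, all affine on each interval of one division of $[0,\infty)$ into $k$ intervals. There are a set $B$ of at most $(|\Phi|+1)k$ routes with linear data and subsets $S(\phi)\subseteq B$ such that
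\[
H_{S(\phi)}=\phi\circ H_B,\qquad \phi\in\Phi.
\]
Some route of $B$ belongs to none of these subsets. If $\phi,\psi\in\Phi$ and $\phi=c\psi$ with $c\leq1$, then $S(\phi)\subseteq S(\psi)$.
\end{lemma}

\begin{proof}
Let $0=r_1<\dots<r_k$ be the left endpoints of the intervals. Choose $\theta>0$ so that all the slopes lie in $[\theta,1-\theta]$. Let $H$ be the continuous function which vanishes to the left of $\xi_1$ and has slope $\theta^{-n}$ on $(\xi_n,\xi_{n+1})$. Here $\xi_1<\dots<\xi_k=0$ are spaced so that $H(\xi_n)=r_n$, and $\xi_{k+1}=\infty$.

On $(\xi_n,\xi_{n+1})$, the slopes of both $\phi\circ H$ and $H-\phi\circ H$ lie in $[\theta^{1-n},\theta^{-n})$. They therefore increase strictly at every $\xi_n$. Thus the jumps $\delta_n$ and $\delta_n(\phi)$ of the slopes of $H$ and $\phi\circ H$ at $\xi_n$ satisfy $0<\delta_n(\phi)<\delta_n$.

For each $n$, cut $[0,\delta_n]$ at the points $\delta_n(\phi)$, $\phi\in\Phi$. For every resulting segment, of length $\rho$, create a route with the function $\rho(x-\xi_n)^+$. Put it in $S(\phi)$ if the segment lies in $[0,\delta_n(\phi)]$. Then $H_B=H$ and $H_{S(\phi)}=\phi\circ H$. The rightmost segments belong to no $S(\phi)$, and the last claim follows from $\delta_n(c\psi)=c\,\delta_n(\psi)$.
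\end{proof}

The conclusions remain true if every $h_i(x)$, $i\in B$, is replaced by $h_i(\kappa x+\eta)$, with common constants $\kappa>0$ and $\eta\geq0$.

\subsection{Compositions}

\begin{theorem}\label{t.comp}
Let $m\geq2$. Let $g_1,\dots,g_{m-1}:[0,\infty)\to\R$ be piecewise linear, each with at most $k$ pieces, $g_q(0)=0$ and all slopes in $(-1/2,1/2)$. Assume that the functions
\[
u_1(t)=t,\qquad u_{q+1}=g_q\circ u_q,\quad q=1,\dots,m-1,
\]
are nonnegative on $[0,1]$. Let $B_m$ be a set of routes with linear data and $H_{B_m}(0)\geq1$. Then, by adding at most $3k(m-1)+2$ routes with linear data, one can form a network with $m+1$ resources, satisfying the local traffic condition, in which
\begin{equation}\label{e.comp}
F_i(t)=H_{B_m}^{-1}(u_m(t))\vee x_i^*,\qquad i\in B_m,\quad 0\leq t\leq1.
\end{equation}
If $km^2$ additional routes are allowed, it can be taken to be a path network.
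\end{theorem}

For instance, if $B_m$ consists of one route with $h_i(x)=(x+1)^+$, then $F_i=g_{m-1}\circ\dots\circ g_1-1$ on $[0,1]$.

\begin{proof}
Put $\lambda_0=1$ and $\lambda_n=1/2$ for $n\geq1$. For $1\leq p\leq m$, define
\[
\phi_{p0}(r)=(1-\lambda_{p-1})r,\qquad
\phi_{pq}(r)=\lambda_{p-q}\,r-\lambda_{p-q-1}\,g_q(r),\quad 1\leq q<p.
\]
Apart from $\phi_{10}=0$, these are share functions. Put $u_0(t)=t$. For $q\geq1$ we have $\phi_{pq}(u_q)=\lambda_{p-q}u_q-\lambda_{p-q-1}u_{q+1}$, and the sum of these terms over $1\leq q<p$ telescopes to $\lambda_{p-1}t-u_p$. Hence
\begin{equation}\label{e.tele}
u_p(t)+\sum_{q=0}^{p-1}\phi_{pq}(u_q(t))=t,\qquad 0\leq p\leq m,\quad 0\leq t\leq1.
\end{equation}
In particular, $0\leq u_p\leq1$ on $[0,1]$.

For each $q=0,\dots,m-1$, apply Lemma \ref{l.share} to the nonzero functions $\phi_{pq}$, $p>q$. This gives disjoint blocks $B_q$ and subsets $S_{pq}=S(\phi_{pq})\subseteq B_q$; we put $S_{10}=\emptyset$. Shift the data of $B_{m-1},\dots,B_0$ to the left, one block after another, so that
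\begin{equation}\label{e.sep}
H_{B_q}^{-1}(1)\leq H_{B_{q+1}}^{-1}(0),\qquad 0\leq q<m.
\end{equation}
The resources are $0,\dots,m$, with
\[
G_p=B_p\cup\bigcup_{q<p}S_{pq}.
\]
Each $B_p$ contains a route which uses only the resource $p$.

For $t\in[0,1]$ and $i\in B_p$, let $z_i=H_{B_p}^{-1}(u_p(t))$ and $\beta(i)=p$. By \eqref{e.tele}, equality holds in \eqref{e.B1} for every resource, and \eqref{e.sep} gives \eqref{e.B2}. Also, $z_i\leq H_{B_m}^{-1}(1)\leq0$. Thus Lemma \ref{l.bott} yields \eqref{e.comp}.

The block $B_0$ has to realize only the function $r/2$, so it needs two routes. For $1\leq q<m$, the block $B_q$ has to realize at most two functions, $r/2-g_q(r)$ and $r/2-g_q(r)/2$, so it needs at most $3k$ routes.

To obtain a path network, repeat the construction with $\lambda_n=2^{-n}$. Now
\[
\phi_{p0}(r)=(1-2^{1-p})r,\qquad \phi_{pq}(r)=2^{q+1-p}\big(r/2-g_q(r)\big),\quad q\geq1.
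\]
Apart from $\phi_{10}$, these are again share functions, and \eqref{e.tele} still holds. Each of the $m$ added blocks has at most $km$ routes. By Lemma \ref{l.share}, the sets $S_{pq}$ decrease with $p$ for $q\geq1$ and increase with $p$ for $q=0$. Therefore every $R_i$ is an interval in the ordering $1,2,\dots,m,0$.
\end{proof}

\subsection{The worst case}

\begin{theorem}\label{t.lower}
For all $J\geq3$ and $k\geq1$, there is a network with $J$ resources, at most $3kJ$ routes and linear data, satisfying the local traffic condition, in which one coordinate of $F$ has at least $k^{J-2}$ laps and $k^{J-1}$ linear pieces. There is also a path network with these properties and at most $kJ^2$ routes in place of $3kJ$.
\end{theorem}

\begin{proof}
Let $m=J-1$ and $d_q=(4k)^{1-q}$. Divide $[0,d_q]$ into $k$ equal intervals. Let $g_q(0)=0$, and let $g_q$ have the slopes $1/4,-1/4,1/4,\dots$ on these intervals, with the last piece continued to infinity. Each of the $k$ intervals is mapped onto $[0,d_{q+1}]$. By induction, $[0,1]$ splits into $k^{q-1}$ intervals, which $u_q$ maps affinely onto $[0,d_q]$, in alternating directions.

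Let $B_m$ consist of $k$ routes with the functions $(x-\xi_n)^+$, where $\xi_1<\dots<\xi_k=-1$ are so close that $H_{B_m}(-1)<d_m$. Then $H_{B_m}^{-1}$ is strictly increasing and has $k$ linear pieces on $[0,d_m]$. By Theorem \ref{t.comp}, the coordinate of $F$ belonging to the knot $\xi_1$ equals $H_{B_m}^{-1}\circ u_m$ on $[0,1]$. It has $k^{m-1}$ laps and $k^m$ pieces there. The number of routes is at most $3k(J-2)+2+k\leq3kJ$, or $km^2+k\leq kJ^2$ for the path network.
\end{proof}

\begin{corollary}\label{c.main}
The bounds \eqref{e.mainL}--\eqref{e.mainP} hold for all $I\geq J\geq3$. Moreover, $L^*(n,n)$ and $P^*(n,n)$ are $2^{\Theta(n)}$.
\end{corollary}

\begin{proof}
For $0\leq s\leq J\leq I$,
\[
\binom{2I+s}{s}\leq\frac{(3I)^s}{s!}\leq\frac{(3I)^sJ^{J-s}}{J!}\leq e^J\Big(\frac{3I}{J}\Big)^s.
\]
By repeating some $G_j$, we may assume that there are exactly $J$ resources. The upper bounds then follow from \eqref{e.upper} with $K\leq I$. The lower bounds are trivial for $I<3J$. Otherwise, use Theorem \ref{t.lower} with $k=\lfloor I/(3J)\rfloor\geq I/(6J)$. Finally, $k=2$ and $\lfloor n/6\rfloor$ resources give $L^*(n,n)\geq2^{\lfloor n/6\rfloor-2}$ for $n\geq18$.
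\end{proof}

\section{Deciding monotonicity}\label{s.hard}

The networks of Section \ref{s.lower} oscillate visibly. We now show that a decrease of a single coordinate can be well hidden, even though all the other coordinates are nondecreasing.

\begin{theorem}\label{t.hard}
Given a network and linear data with rational $\rho^i$ and $x_i^*$, written in binary, it is coNP-complete to decide whether $F$ is nondecreasing on $[0,\infty)$. For each fixed $J$, the problem is solvable in polynomial time.
\end{theorem}

\begin{proof}
If $F$ is not nondecreasing, this is witnessed by a list $j_1,\dots,j_m$, a set $Z$ and a route $i$. Indeed, one can solve \eqref{e.sys} and compute the interval $T$ from the proof of Lemma \ref{l.patt} in polynomial time. One then checks that $z_i(\cdot)$ has a negative slope and that $x_i^*<z_i(t)<t$ at some interior point of $T$. So the problem is in coNP. For fixed $J$, it suffices to examine the at most $J!\,(I+1)^J$ candidate patterns. For hardness, we reduce satisfiability to the failure of monotonicity.

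\medskip
{\em Step 1: encoding a formula.} Consider a formula in conjunctive normal form with $n$ variables. Put $s=(t-1)^+$, $d=t-s$ and
\[
\tau_1=s,\qquad \tau_{l+1}=2\big(\tau_l\wedge(d-\tau_l)\big),\quad 1\leq l<n.
\]
Assign the function $2\tau_l-d$ to the $l$-th variable and $d-2\tau_l$ to its negation. For each clause take the maximum of the functions assigned to its literals, and let $Q$ be the minimum of these maxima. Define
\[
W=\big(s\wedge(d-s)\wedge Q\big)^+.
\]
This function is piecewise linear, has integer slopes and vanishes outside $(1,2)$. On $(1,2)$ we have $d=1$, and the $\tau_l$ are the iterates of $s$ under the tent map. This map sends both $(0,1/2)$ and $(1/2,1)$ onto $(0,1)$, so every vector in $\{+,-\}^n$ occurs as the sign vector of $(2\tau_l-1)_{l\leq n}$. Hence $W\not\equiv0$ if and only if the formula is satisfiable, and in that case $W$ has a slope not exceeding $-1$. Thus $t+2W$ is nondecreasing exactly when the formula is unsatisfiable.

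\medskip
{\em Step 2: adding a drift.} Starting from $v_0=0$, $v_1=t$ and $v_2=s$, we can compute $v_M=-(t+2W)$ in polynomially many steps of the form
\[
v_p=-(v_a+v_b)\qquad\mbox{or}\qquad v_p=-(v_a\vee v_b),\qquad a,b<p.
\]
Let $w_p=4^{-p}v_p$. For $p\geq3$, there is a set $\Lambda_p$ of one or two probability vectors on $\{0,\dots,p-1\}$ such that
\[
w_p=-\max_{\lambda\in\Lambda_p}\sum_{q<p}\lambda_qw_q .
\]
Indeed, $w_a$ and $w_b$ enter with the weights $4^{a-p}$ and $4^{b-p}$, and the remaining weight is put on $w_0=0$. By induction, each $w_p$ vanishes at $0$ and has Lipschitz constant at most $1/4$. The functions $u_p=t/2+w_p$ are therefore increasing, lie between $t/4$ and $3t/4$, and satisfy
\begin{equation}\label{e.gate}
u_p+\max_{\lambda\in\Lambda_p}\sum_{q<p}\lambda_qu_q=t,\qquad 3\leq p\leq M.
\end{equation}

\medskip
{\em Step 3: the network.} For $0\leq q\leq M$, let $\sigma_q=3^{M-q}4^M$. Cut $[0,\sigma_q]$ at the points $\lambda_q\sigma_q$, where $\lambda\in\Lambda_p$ and $p>q$. The block $B_q$ has one route, with the function $\rho x^+$, for each resulting segment of length $\rho$. Let $S_q(\lambda)$ consist of the routes whose segments lie in $[0,\lambda_q\sigma_q]$, so that $H_{S_q(\lambda)}=\lambda_qH_{B_q}$.

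Let $B_{-1}$ be the block given by Lemma \ref{l.share} for the share functions $\phi_q(r)=r-u_q(r)$, $q=0,1,2$. Rescale its argument so that $H_{B_{-1}}(x)\geq4\sigma_0x$ for $x\geq0$. Finally, add a route $i_*$ with the function $x^+$. The sets $G_j$ are
\begin{gather*}
B_{-1},\qquad B_q\cup S(\phi_q)\quad(q=0,1,2),\qquad \{i_*\}\cup B_0\cup B_M,\\
B_p\cup\bigcup_{0\leq q<p}S_q(\lambda)\qquad(3\leq p\leq M,\ \lambda\in\Lambda_p).
\end{gather*}
The network and its rational data can be written down in polynomial time.

For $t\geq0$, put $z_i=H_{B_{-1}}^{-1}(t)$ on $B_{-1}$, $z_i=u_q/\sigma_q$ on $B_q$ for $q\geq0$, and $z_{i_*}=-w_M$. The sets in the first line above carry load exactly $t$. By \eqref{e.gate}, those in the second line carry load at most $t$, with equality for at least one $\lambda$ for each $p$. Let $\beta$ assign to each block, and to $i_*$, such a saturated resource introduced for it. The choice of the $\sigma_q$ gives
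\[
H_{B_{-1}}^{-1}(t)\leq\frac{t}{4\sigma_0}\leq\frac{u_0}{\sigma_0}\leq\dots\leq\frac{u_M}{\sigma_M}\leq4^{-M}t\leq z_{i_*}\leq\frac t4,
\]
so \eqref{e.B2} holds as well. By Lemma \ref{l.bott}, $F_i$ is nondecreasing for every $i\neq i_*$, while $F_{i_*}=4^{-M}(t+2W)$. By Step 1, $F$ is nondecreasing if and only if the formula is unsatisfiable.
\end{proof}

\section{Further research directions}

The main case left open is that of many more resources than routes, which is excluded by the local traffic condition. Theorem \ref{t.many} and Corollary \ref{c.main} place $\max_JL^*(I,J)$ between $2^{\Omega(I)}$ and $2^{O(I\log I)}$. We do not know whether it is bounded by $C^I$ for some constant $C$.

For path networks, our lower bounds have the right order when $J$ is fixed, but their base is $I/J^2$ rather than $I/J$. It would be interesting to know whether this loss is necessary, and to find the exponents for networks in which each route uses at most two resources.

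Finally, the data in Sections \ref{s.lower} and \ref{s.hard} are tuned so that certain terms cancel exactly. One may ask how many oscillations survive a small random perturbation of the numbers $\rho^i$ and $x_i^*$.

\end{document}
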